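\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,algorithm,algorithmic}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\ii}{\mathbf i}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\sos}{\sqsubseteq}
\newcommand{\nF}[1]{\| #1\|_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cp}[2]{\llbracket #1;#2\rrbracket}
\newcommand{\bs}{\boldsymbol\sigma}
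\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{An Exact Convex Relaxation for\\ Robust Orthogonal Tensor Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Feng proposed to fit a canonical polyadic decomposition with orthonormal factors by minimizing the Cauchy loss. Both the loss and the feasible set are nonconvex, and their algorithm is only known to reach a stationary point. We show that the global minimizer can be computed in polynomial time. The loss is convex in its half-quadratic weights, which leads to a convex relaxation of polynomial size. We prove that the relaxation is exact for the model with mild side constraints, under deterministic conditions whose constants depend on neither the rank nor the dimensions. For tensors of order $d\ge3$ and side $n$ with random factors and heavy-tailed noise, exactness holds for ranks $R$ up to $n$, once the components exceed the loss parameter by a factor of order $(n^{d/4}+\sqrt{nR})\log n$. The loss parameter must be at least a constant multiple of the noise scale. For $R\le cn/\log^2n$, the output is the unique global minimizer of the original model, with no side constraints. The relaxation also corrects a constant fraction of adversarial outliers in every slice.
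\end{abstract}

\section{Introduction}\label{sec:intro}
The canonical polyadic decomposition (CPD) writes a tensor as a sum of $R$ rank-1 terms. In image coding, source separation and video analysis, some of its factor matrices are required to have orthonormal columns. The decomposition is usually fitted by least squares. This is NP-hard already for $R=1$ \cite{HL}, and the standard alternating methods are guaranteed to find stationary points only \cite{CS,HY}.

Least squares is also unreliable when the data contain heavy-tailed noise or outliers. Yang and Feng \cite{YF} therefore replaced it by the Cauchy loss, whose derivative vanishes at infinity. They designed an algorithm, HQ-ADMM, and proved that it converges to a stationary point. In their experiments it recovers the underlying tensor well.

The statistical motivation of their model, however, concerns its global minimizer. Since the loss is nonconvex, even the problem in a single row of one factor matrix can have many local minima. This raises three questions. Is the global minimizer unique? Is it close to the true tensor? Can it be computed?

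In this work we answer all three affirmatively for data of the kind the model was designed for. Take a tensor of order $d\ge 3$ and side $n$, with $R\le cn/\log^2n$ random components. Add Cauchy noise of scale at most $c\delta$, where $\delta$ is the parameter of the loss, and suppose that all components have weight at least
\[
C\delta\,\bigl(n^{d/4}+\sqrt{nR}\bigr)\log n .
\]
With high probability the model of \cite{YF} then has a unique global minimizer, its squared error is $O(\delta^2nR)$, and it is the output of one convex program of polynomial size (Theorem \ref{th:random}). The error has the order of the number of parameters. When $d\ge4$ or $R\le\sqrt n$, the signal requirement is within a logarithm of $n^{d/4}$. Below that level, polynomial-time recovery is believed to be impossible even for $R=1$ and Gaussian noise \cite{HSS,HKP}.

This result follows from a deterministic exactness theorem for the model with side constraints (Theorem \ref{th:exact}), which allows every rank up to $n$. The same analysis certifies the global optimality of a given stationary point (Theorem \ref{th:growth}) and corrects a fraction of adversarial outliers that does not decrease with the rank (Corollary \ref{cor:out}). The main step is to show, by a sum-of-squares argument of bounded degree, that the difference of two feasible tensors cannot concentrate on the entries where the loss is concave.

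Sect.~\ref{sec:problem} states the model and discusses earlier work. The relaxation is derived in Sect.~\ref{sec:alg} and its exactness is proved in Sect.~\ref{sec:exact}. Sect.~\ref{sec:random} treats random data, and Sect.~\ref{sec:concl} concludes.

\section{Problem Formulation and the Optimization Model}\label{sec:problem}
\paragraph{Notations} Tensors have order $d\ge3$ and size $n_1\times\cdots\times n_d$, with entries indexed by $\ii=(i_1,\dots,i_d)$. Put $N=\prod_jn_j$, $N_j=N/n_j$ and $N_{\min}=\min_jN_j$. A mode-$j$ \emph{slice} fixes $i_j$, and a mode-$j$ \emph{fiber} fixes all the other indices. They are the rows and the columns of the unfolding $\cA_{(j)}\in\mathbb R^{n_j\times N_j}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the Loewner order and $\circledast$ for the Hadamard product. Scalar functions, including squares, act entrywise on vectors and tensors. For $V_j=[\mathbf v_{j,1},\dots,\mathbf v_{j,R}]\in\mathbb R^{n_j\times R}$ with $R\le\min_jn_j$, let
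\[
\cp{\mathbf a}{V_j}=\sum_{q=1}^Ra_q\bigotimes_{j=1}^d\mathbf v_{j,q},\qquad
Z_j(V)=\Bigl[\bigotimes_{l\ne j}\mathbf v_{l,1},\dots,\bigotimes_{l\ne j}\mathbf v_{l,R}\Bigr]\in\mathbb R^{N_j\times R}.
\]

The Cauchy loss is $\phi_\delta(x)=\frac{\delta^2}2\log(1+x^2/\delta^2)$, and $\Phi_\delta$ denotes its sum over all entries. The model of \cite{YF} is
\begin{equation}\label{prob:orig}
\min\ \Phi_\delta(\cA-\cX)\quad\text{s.t.}\quad \cX=\cp{\mathbf a}{V_j},\quad \|\mathbf v_{j,q}\|=1,\quad V_j^\top V_j=I\ \ (j>d-t).
\end{equation}
We allow any $0\le t\le d$, so the plain CPD is included. Uniqueness of a minimizer always refers to the tensor $\cX$.

\paragraph{Side constraints} For arbitrary outliers, some restriction on \eqref{prob:orig} is unavoidable. If a single entry of $\cA$ tends to infinity, the rank-1 tensor that reproduces only this entry has bounded cost, whereas every bounded $\cX$ has unbounded cost. The minimizers therefore diverge. We use the following notion to exclude such concentrated tensors.

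\begin{definition}
A matrix $Q=[\mathbf q_1,\dots,\mathbf q_R]\in\mathbb R^{M\times R}$ is $\mu$-spread if
\[
\|\mathbf q_r\circledast\mathbf q_r\|^2\le\frac\mu M\quad(1\le r\le R),\qquad
\sum_{r\ne s}(\mathbf q_r\circledast\mathbf q_s)(\mathbf q_r\circledast\mathbf q_s)^\top\preceq\frac\mu MI .
\]
\end{definition}

For random factors, $Z_j$ is $O(1)$-spread even at full rank (Lemma \ref{lem:haar}). Fix $\kappa\ge2$, $\mu\ge1$ and $\lambda\ge0$. Let $\gamma=\gamma(d,\kappa)\le1/(12\kappa)$ be the positive rational constant chosen in Proposition \ref{prop:flat}, and put $\varepsilon=\gamma^2/\mu$. The half-quadratic weight of a residual $x$ is $w(x)=\delta^2/(\delta^2+x^2)$. Consider the conditions
\begin{itemize}
\item[(C1)] $a_q\ge\lambda$ for all $q$, and $\kappa^{-1}I\preceq V_j^\top V_j\preceq\kappa I$ for all $j$;
\item[(C2)] for every $j$ there is a $\mu$-spread matrix $Q_j$ with $\|Z_j(V)-Q_j\|^2\le\gamma$;
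\item[(C3)] the mean of $1-w(\cA-\cX)$ over every slice is at most $\varepsilon$.
\end{itemize}
The last one prevents the fit from discarding a whole slice as outliers. The constrained model is
\begin{equation}\label{prob:con}
\min\ \Phi_\delta(\cA-\cX)\quad\text{over the points of \eqref{prob:orig} that satisfy (C1)--(C3).}
\end{equation}
We call these points \emph{feasible}. A point of \eqref{prob:orig} \emph{has slack} if it satisfies (C1)--(C3) with $(\lambda,\kappa,\gamma,\varepsilon)$ replaced by $(2\lambda,\kappa/2,0,\varepsilon/4)$. Throughout, $K$ denotes positive constants that depend only on $d$ and $\kappa$ and may change from line to line.

\begin{remark}
Three lines of earlier work are related to ours. The first is robust tensor estimation. For incoherent orthogonal tensors of order three, the method of \cite{AJSN} corrects $O(\sqrt n/R)$ arbitrarily placed outliers per fiber, and more when they form blocks. For multilinear rank $(R,R,R)$, the method of \cite{DTMC} corrects a fraction $O(R^{-3})$ of each fiber. Shen and Xia \cite{SX} obtain optimal rates under heavy tails with convex losses and an incoherence constraint, and explicitly aim at a local minimizer. These works do not solve a noisy robust model globally.

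The second is sum-of-squares estimation. It reaches the threshold $n^{d/4}$ for one component under Gaussian noise \cite{HSS} and, through the Huber loss, under symmetric heavy-tailed noise \cite{DNNS}. It also decomposes tensors under errors of small spectral norm \cite{MSS}. These are approximation guarantees. We borrow the noise certificate of \cite{HSS}. Spreadness is a spectral certificate for the $2\to4$ norm in the manner of \cite{BBH}, and the idea of imposing such a certificate on the unknowns comes from \cite{HLi,KS}.

The third concerns exact relaxations. For least squares, semidefinite methods can certify best rank-1 and low-rank approximations \cite{NW,HST}. Exactness is known for rank-1 approximation with sufficiently small noise \cite{CAPT}, and for angular synchronization at an explicit noise level \cite{BBS}. Moment relaxations with weight variables for robust losses were used in geometric perception by Yang and Carlone \cite{YC}, who observed exactness numerically. To our knowledge, no exactness theorem was available for tensor approximation with a redescending loss, at any rank.
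\end{remark}

\subsection{Quantitative properties concerning $\phi_\delta(\cdot)$}
We have $\phi_\delta=-\frac{\delta^2}2\log w$ and $\phi_\delta'(x)=w(x)x$. Elementary calculus gives
\begin{equation}\label{eq:elem}
|\phi_\delta'(x)|\le\min\Bigl\{\frac\delta2,\frac{\delta^2}{|x|}\Bigr\},\qquad
(\phi_\delta')^2\le\delta^2(1-w),\qquad -\frac18\le\phi_\delta''\le1,
\end{equation}
and $\sqrt{1-w}$ is $\delta^{-1}$-Lipschitz. The next identity expresses the nonconvexity of the loss through the weights.

\begin{lemma}\label{lem:id}
Let $y\in\mathbb R$ and $W_*=w(y)$. Let $x,W$ be variables and $\Delta=y-x$. Modulo the equation $W(\delta^2+x^2)=\delta^2$,
\begin{align*}
\delta^2(1-W/W_*)={}&-2\phi'_\delta(y)\Delta+\Delta^2\bigl[1-2(1-W)-3(1-W_*)\bigr]\\
&+\Delta^2\bigl[4(1-W)(1-W_*)+WW_*\Delta^2/\delta^2\bigr].
\end{align*}
\end{lemma}
\begin{proof}
The left side equals $W(x^2-y^2)=W\Delta^2-2W_*y\Delta-2(W-W_*)y\Delta$. Substitute $W-W_*=WW_*\Delta(x+y)/\delta^2$ and $2y(x+y)=x^2+3y^2-\Delta^2$. Then use $Wx^2=\delta^2(1-W)$ and $W_*y^2=\delta^2(1-W_*)$.
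\end{proof}

\section{The Half-Quadratic Relaxation}\label{sec:alg}
As in \cite{YF}, we make the weights a tensor variable $\cW$, here subject to
\[
\cW_\ii\bigl(\delta^2+(\cA_\ii-\cX_\ii)^2\bigr)=\delta^2,\qquad \cX=\cp{\mathbf a}{V_j}.
\]
The objective of \eqref{prob:con} becomes $-\frac{\delta^2}2\sum_\ii\log\cW_\ii$, which is convex in $\cW$. All constraints are polynomial in $(\mathbf a,V_j,Q_j,\cW)$. We replace each scalar or matrix inequality $G\succeq0$ by an equation $G=S^\top S$ with a new variable $S$. The result is a system $\mathfrak S$ of polynomially many equations of bounded degree.

Fix an even integer $\ell$. A \emph{pseudo-expectation} is a linear functional $\pE$ on the polynomials of degree at most $\ell$ such that $\pE1=1$, $\pE f^2\ge0$ and $\pE fg=0$. Here $g=0$ is any equation of $\mathfrak S$, and $f$ is any polynomial for which the degree allows the expression. Evaluation at a feasible point is an example. Our relaxation is the convex program
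\begin{equation}\label{prob:relax}
\min_{\pE}\ \widetilde\Phi(\pE):=-\frac{\delta^2}2\sum_\ii\log\pE\cW_\ii .
\end{equation}
All solutions of $\mathfrak S$ obey an explicit bound, by \eqref{eq:bounded} below. We impose on the moments of $\pE$ a bound that all of them satisfy strictly. The minimum in \eqref{prob:relax} is then attained whenever \eqref{prob:con} is feasible.

\begin{algorithm}[h]
\caption{Half-quadratic relaxation}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\cA$, $R$, $t$, $\delta$, and the parameters $\kappa,\mu,\lambda$.
\STATE Find an optimal $\pE$ for \eqref{prob:relax} with degree $\ell=\ell(d,\kappa)$.
\STATE Return $\widehat\cX=\pE\cX$.
\end{algorithmic}
\end{algorithm}

Write $f\sos g$ if $g-f$ is a sum of squares modulo $\mathfrak S$. Every such certificate below has degree bounded in terms of $d$ and $\kappa$, and $\ell$ is chosen to exceed these degrees. Thus $f\sos g$ implies $\pE f\le\pE g$. Nonnegativity in this sense is preserved by sums and products. The Cauchy--Schwarz inequality $\ip{\mathbf f}{\mathbf g}^2\sos\|\mathbf f\|^2\|\mathbf g\|^2$ holds, as does $2\ip{\mathbf f}{\mathbf g}\sos c\|\mathbf f\|^2+\|\mathbf g\|^2/c$ for a number $c>0$. In particular $f^2\sos c^2$ implies $\pm f\sos c$. If $\pm f\sos F$ and $\pm g\sos G$, then $fg\sos FG$. Finally $0\sos\cW_\ii\sos1$, since $W=W^2(1+x^2/\delta^2)$ and $1-W=Wx^2/\delta^2$.

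\begin{remark}[Running time]\label{rmk:time}
Fix $d$ and $\kappa$, and let the input be rational, of bit size $b$. Relax the equations and the semidefiniteness constraint on $\pE$ by $\eta$. Require also that $\pE\cW_\ii$ be at least half the a priori lower bound on the weights given by \eqref{eq:bounded}. The resulting convex set contains a ball of radius $\eta2^{-{\rm poly}(b)}$ about the evaluation at any feasible point, and $\widetilde\Phi$ is $2^{{\rm poly}(b)}$-Lipschitz on it. In time ${\rm poly}(b,\log(1/\eta))$, the ellipsoid method \cite{GLS} finds a member whose objective exceeds the optimal value of \eqref{prob:con} by at most $\eta$. The certificates below have total coefficient size $2^{{\rm poly}(b)}$, so they lose at most $\eta2^{{\rm poly}(b)}$ on this functional. Hence all our conclusions about $\widehat\cX$ are obtained to $k$ bits in time ${\rm poly}(b,k)$. When $\widehat\cX$ is feasible, its factor matrices have full column rank and can be extracted by simultaneous diagonalization \cite{LRA}.
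\end{remark}

\section{Exactness of the Relaxation}\label{sec:exact}
We call \eqref{prob:relax} \emph{exact} if it has the same optimal value as \eqref{prob:con}, the latter has a unique minimizer, and every optimal $\pE$ returns this minimizer.

At a point $\cT=\cp{\bs}{U_j}$, the noise is measured through the score $\Psi=\phi_\delta'(\cA-\cT)$. By \eqref{eq:elem} its entries are bounded, and they are small at gross outliers. Put
\[
\rho(\Psi)=\Bigl(\sum_j\nF{\Psi_{(j)}Z_j(U)}^2\Bigr)^{1/2}.
\]
Let $\nu(\Psi)$ be the least $\nu\ge0$ such that, for every $k$,
\[
\nu^2\prod_{j\ne k}\|\mathbf v_j\|^2-\Bigl\|\Psi_{(k)}\bigotimes_{j\ne k}\mathbf v_j\Bigr\|^2
\]
is a sum of squares in the free vectors $\mathbf v_j$. This defines a norm, which lies between the tensor spectral norm and the Frobenius norm.

The first theorem says that the objective grows quadratically about every feasible point. Its second part applies in particular to the limit points of HQ-ADMM.

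\begin{theorem}[Quadratic growth]\label{th:growth}
Let $\cT=\cp{\bs}{U_j}$ be feasible, with score $\Psi$.
\begin{enumerate}
\item Every pseudo-expectation satisfies
\begin{equation}\label{eq:growth}
\widetilde\Phi(\pE)\ge\Phi_\delta(\cA-\cT)-\ip{\Psi}{\pE\cX-\cT}+\tfrac14\pE\nF{\cX-\cT}^2 .
\end{equation}
Consequently $\nF{\widehat\cX-\cT}\le4\nF\Psi$.
\item There is $K_0=K_0(d,\kappa)$ such that, if $\cT$ is a stationary point of \eqref{prob:orig}, $\lambda>0$ and $K_0(\nu(\Psi)+\rho(\Psi))\le\lambda$, then
\[
\widetilde\Phi(\pE)\ge\Phi_\delta(\cA-\cT)+\tfrac18\pE\nF{\cX-\cT}^2 .
\]
Consequently \eqref{prob:relax} is exact and $\widehat\cX=\cT$.
\end{enumerate}
\end{theorem}

The second theorem needs no stationary point. Its hypotheses concern only the underlying tensor and the noise.

\begin{theorem}[Exactness]\label{th:exact}
There is $K_1=K_1(d,\kappa)$ with the following property. Let $\lambda>0$, let $\cT$ have slack, and suppose that its score satisfies
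\begin{equation}\label{eq:hyp}
K_1\bigl(\nu(\Psi)+\rho(\Psi)\bigr)\le\lambda,\qquad K_1\rho(\Psi)\le\delta\sqrt{\varepsilon N_{\min}} .
\end{equation}
Then \eqref{prob:relax} is exact, $\widehat\cX$ is a local minimizer of \eqref{prob:orig}, and $\nF{\widehat\cX-\cT}\le K\rho(\Psi)$.
\end{theorem}

\begin{corollary}[Adversarial outliers]\label{cor:out}
Let $\cT$ satisfy {\rm(C1)} and {\rm(C2)} with slack. Let $\cA=\cT+\mathcal S$, where at most a fraction $\varepsilon/4$ of each slice of $\mathcal S$ is nonzero. Then $\nF{\widehat\cX-\cT}\le\delta\sqrt N$ for every $\delta>0$. Moreover, \eqref{prob:relax} is exact once $K\delta\sqrt N\le\min\{\lambda,s\sqrt{N_{\min}}\}$, where $s$ is the least nonzero $|\mathcal S_\ii|$.
\end{corollary}
\begin{proof}
The point $\cT$ has slack, and $\nF\Psi\le\min\{\delta/2,\delta^2/s\}\sqrt{\varepsilon N/4}$ by \eqref{eq:elem}. Since $\nu(\Psi)+\rho(\Psi)\le K\nF\Psi$, both theorems apply.
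\end{proof}

By Remark \ref{rmk:time}, $\delta$ may be exponentially small, so $\cT$ is recovered to any accuracy in polynomial time.

\begin{remark}
The tolerated fraction has the optimal order $1/\mu$. Let $R=2^k$ divide $n$, let $g:\{1,\dots,n\}\to\mathbb F_2^k$ take each value equally often, and put $\mathbf u_r(i)=(-1)^{r\cdot g(i)}/\sqrt n$ for $r\in\mathbb F_2^k$. These vectors are orthonormal, and orthogonality of characters shows that each $Z_j$ is $R$-spread. The tensor $\sum_r\mathbf u_r^{\otimes d}$ is supported on $\{\sum_jg(i_j)=0\}$, a fraction $1/R$ of each slice. Corrupting this fraction turns all its multiples into the zero tensor.
\end{remark}

\subsection{Proof of Theorem \ref{th:growth}}
Here $\cT$ is fixed, $\cX$ is the variable tensor and $\Delta=\cX-\cT$. Call a polynomial vector $\boldsymbol\xi$ \emph{thin} if $0\sos\xi_i\sos1$ and its mean is $\sos\varepsilon$. A tensor is thin if all its slices are.

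\begin{lemma}\label{lem:slice}
Let $Z$ be $Z_j(U)$ or $Z_j(V)$, and let $\boldsymbol\xi$ be thin. Then $\ip{\boldsymbol\xi}{(Z\mathbf b)^2}\sos6\gamma\|\mathbf b\|^2$ for every polynomial vector $\mathbf b$. Hence $\ip{\Xi}{\cM^2}\sos6\gamma\nF B^2$ whenever $\Xi$ is thin and $\cM_{(j)}=BZ^\top$.
\end{lemma}
\begin{proof}
Let $Q$ be the matrix in (C2) and $H=Q^\top\diag(\boldsymbol\xi)Q$, with off-diagonal part $H'$. Since $\|\boldsymbol\xi\|^2\sos\varepsilon N_j$ and $\mu\varepsilon=\gamma^2$, spreadness gives $H_{rr}^2\sos\gamma^2$ and $\nF{H'}^2\sos\gamma^2$. Therefore $H_{rr}\sos\gamma$ and $2\mathbf b^\top H'\mathbf b\sos\gamma\|\mathbf b\|^2+\|H'\mathbf b\|^2/\gamma\sos2\gamma\|\mathbf b\|^2$. It follows that
\[
\ip{\boldsymbol\xi}{(Z\mathbf b)^2}\sos2\mathbf b^\top H\mathbf b+2\|(Z-Q)\mathbf b\|^2\sos6\gamma\|\mathbf b\|^2 .
\]
Summing over the slices proves the second claim.
\end{proof}

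At a feasible point $\|\mathbf a\|^2\le\kappa\nF\cX^2$, so the lemma gives $\ip{1-\cW}{\cX^2}\le\frac12\nF\cX^2$. This yields the a priori bound
\begin{equation}\label{eq:bounded}
\|\mathbf a\|^2/\kappa\le\nF\cX^2\le2\ip{\cW}{\cX^2}\le4\nF\cA^2+4\delta^2N .
\end{equation}

We now choose coordinates in which $\cT$ is diagonal. Complete $U_j$ by an orthonormal basis of the orthogonal complement of its range, and let $L_j$ be the inverse of the resulting square matrix. Then $L_j\mathbf u_{j,r}=\mathbf e_r$ and $\kappa^{-1}I\preceq L_j^\top L_j\preceq\kappa I$. Put
\[
L=\bigotimes_jL_j,\qquad \mathbf x_{j,q}=L_j\mathbf v_{j,q},\qquad X_j=L_jV_j,\qquad\cY_q=\bigotimes_j\mathbf x_{j,q},
\]
so that $L\Delta=\sum_qa_q\cY_q-\sum_r\sigma_r\mathbf e_r^{\otimes d}$. We have $\|\mathbf x_{j,q}\|^2\sos\kappa$. For polynomial tensors $\cM_q$ of order $d-1$, condition (C1) gives
\begin{equation}\label{eq:frame}
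\kappa^{-2}\sum_q\nF{\cM_q}^2\sos\Bigl\|\sum_q\mathbf x_{j,q}\otimes_j\cM_q\Bigr\|_F^2\sos\kappa^2\sum_q\nF{\cM_q}^2,
\end{equation}
where $\otimes_j$ inserts a vector in mode $j$. Also $\sum_q\mathbf x_{j,q}(r)^2\sos\kappa^2$, because $\mathbf b=X_j^\top\mathbf e_r$ satisfies $2\|\mathbf b\|^2=2\ip{\mathbf e_r}{X_j\mathbf b}\sos\kappa^2+\|\mathbf b\|^2$.

The \emph{diagonal} is the set of indices $(r,\dots,r)$ with $r\le R$. Let $\Pi$ keep the entries whose index differs from some diagonal index in at most one coordinate, and let $\Pi^\perp=I-\Pi$. Define
\[
p_{qr}=\cY_q(r,\dots,r),\qquad h_q=\sum_{r\le R}p_{qr}^2,\qquad D_q=\nF{\cY_q}^2-h_q .
\]
Then $0\sos h_q,D_q\sos\kappa^d$. The polynomial $D_q$ plays the role of the squared distance from the $q$-th component of $\cX$ to the nearest component of $\cT$, without requiring a matching between them.

We need one expansion. Put $\mathbf f_{j,qr}=p_{qr}(\mathbf x_{j,q}-\mathbf x_{j,q}(r)\mathbf e_r)$. Its squared norm is $\mathbf x_{j,q}(r)^2\sum_{i\ne r}\cY_q(r,\dots,i,\dots,r)^2$, with $i$ in position $j$. These indices are distinct and off the diagonal, so
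\begin{equation}\label{eq:f}
\sum_r\|\mathbf f_{j,qr}\|^2\sos\kappa D_q .
\end{equation}
For $k<l$, let $\cY_{qr}^{kl}$ be the rank-1 tensor whose mode-$j$ factor is
\[
\mathbf f_{j,qr}\ \ (j=k,l),\qquad \mathbf x_{j,q}(r)\mathbf e_r\ \ (j<l,\ j\ne k),\qquad\mathbf x_{j,q}\ \ (j>l).
\]
It is $p_{qr}^2\cY_q$ restricted to the indices whose first two coordinates different from $r$ are in positions $k$ and $l$. For every $r\le R$, an index kept by $\Pi^\perp$ has at least two such coordinates. Hence
\begin{equation}\label{eq:expand}
h_q\Pi^\perp\cY_q=\Pi^\perp\sum_{k<l}\sum_r\cY_{qr}^{kl}.
\end{equation}

\begin{lemma}\label{lem:three}
For all polynomials $b_1,\dots,b_R$,
\begin{gather}
\sum_qa_q^2D_q\sos K\nF\Delta^2,\label{eq:I}\\
(1-h_q)^2\sos KD_q,\label{eq:II}\\
\Bigl\|\Pi^\perp\sum_qb_qh_q\cY_q\Bigr\|_F^2\sos K\sum_qb_q^2D_q^2.\label{eq:III}
\end{gather}
\end{lemma}
\begin{proof}
Let $S_j$ be the set of indices for which $(i_l)_{l\ne j}$ is not of the form $(r,\dots,r)$ with $r\le R$. The tensor $L\cT$ vanishes on $S_j$, and the restriction of $\cY_q$ to $S_j$ has the form $\mathbf x_{j,q}\otimes_j\cM_q$. By \eqref{eq:frame},
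\[
\sum_qa_q^2\nF{\cY_q|_{S_j}}^2\sos\kappa^3\nF{L\Delta}^2 .
\]
Since $d\ge3$, the union $S_1\cup S_2$ is the complement of the diagonal. This proves \eqref{eq:I}.

For \eqref{eq:II} we drop the index $q$. Let $\mathcal V=\bigotimes_j\mathbf v_j$, $\cP_J=\sum_{r\in J}p_r\bigotimes_j\mathbf u_{j,r}$ and $\cP=\cP_{\{1,\dots,R\}}$. Then $\nF{\mathcal V-\cP}^2\sos KD$, and so
\[
(1-\nF\cP^2)^2=\ip{\mathcal V-\cP}{\mathcal V+\cP}^2\sos KD .
\]
For a uniformly random subset $J$ we have $\nF\cP^2-h=4\E_J\ip{\cP_J}{\cP_{J^c}}$. Therefore
\[
(\nF\cP^2-h)^2\sos16\,\E_J\nF{\cP_J}^2\nF{\cP_{J^c}}^2\sos K\sum_{r\ne s}p_r^2p_s^2 .
\]
As $\cY$ has rank one, $p_rp_s=\cY(s,r,\dots,r)\,\cY(r,s,\dots,s)$. The last sum is thus $\sos D^2\sos KD$, and \eqref{eq:II} follows.

For \eqref{eq:III}, by \eqref{eq:expand} it suffices to bound $\cM=\sum_{q,r}b_q\cY_{qr}^{kl}$ for fixed $k<l$. If $l=2$, then \eqref{eq:frame} in mode $3$ and the Cauchy--Schwarz inequality give
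\[
\nF\cM^2\sos K\sum_qb_q^2\Bigl\|\sum_r\mathbf f_{1,qr}\otimes\mathbf f_{2,qr}\Bigr\|_F^2
\sos K\sum_qb_q^2\Bigl(\sum_r\|\mathbf f_{1,qr}\|^2\Bigr)\Bigl(\sum_r\|\mathbf f_{2,qr}\|^2\Bigr).
\]
If $l\ge3$, some mode $j$ carries the factor $\mathbf x_{j,q}(r)\mathbf e_r$, so terms with different $r$ have disjoint supports. The Cauchy--Schwarz inequality in $q$ gives
\[
\nF\cM^2\sos K\sum_r\Bigl(\sum_q\mathbf x_{j,q}(r)^2\Bigr)\Bigl(\sum_qb_q^2\|\mathbf f_{k,qr}\|^2\|\mathbf f_{l,qr}\|^2\Bigr),
\]
and the first bracket is $\sos\kappa^2$. In both cases \eqref{eq:f} completes the proof.
\end{proof}

The next proposition is the main step. We split $\Delta$ into a part tangent at $\cT$, a combination of those components of $\cX$ that are far from $\cT$, and a small remainder. A polynomial cutoff separates near from far.

\begin{proposition}\label{prop:flat}
If $\gamma=\gamma(d,\kappa)$ is small enough, then $\ip{\Xi}{\Delta^2}\sos\frac1{10}\nF\Delta^2$ for every thin tensor $\Xi$.
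\end{proposition}
\begin{proof}
Let $m\ge1$ be an integer, $\tau_q=D_q/\kappa^d$ and $\chi_q=(1-\tau_q)^m$. From $1-\chi_q=\tau_q\sum_{k<m}(1-\tau_q)^k$ we get $(1-\chi_q)^2\sos m\tau_q$ and $m\tau_q\chi_q^2\sos1$. Put $a_q'=a_q(1-h_q\chi_q)$ and
\[
\cX'=\cp{\mathbf a'}{V_j},\qquad \cG=L^{-1}\Pi^\perp\sum_qa_q\chi_qh_q\cY_q .
\]
Since $1-h_q\chi_q=(1-h_q)+h_q(1-\chi_q)$, Lemma \ref{lem:three} gives
\[
\|\mathbf a'\|^2\sos Km\nF\Delta^2,\qquad
\nF\cG^2\sos K\sum_qa_q^2\chi_q^2D_q^2\sos\frac Km\nF\Delta^2 .
\]
As $\Pi^\perp L\cT=0$, we have $\Pi^\perp L(\Delta-\cX')=L\cG$. Thus
\[
\Delta=\cG+\cX'+L^{-1}\Pi L(\Delta-\cX').
\]
Split $\Pi L(\Delta-\cX')$ into $d$ tensors with disjoint supports, the $j$-th supported on the mode-$j$ fibers through the diagonal. After applying $L^{-1}$, the $j$-th tensor has mode-$j$ unfolding $B_jZ_j(U)^\top$, where
\[
\sum_{j=1}^d\nF{B_j}^2\sos K\nF{\Delta-\cX'}^2\sos Km\nF\Delta^2 .
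\]
Also $\cX'_{(1)}=B_0Z_1(V)^\top$ with $\nF{B_0}^2=\|\mathbf a'\|^2$. By Lemma \ref{lem:slice},
\[
\ip\Xi{\Delta^2}\sos(d+2)\Bigl(\nF\cG^2+6\gamma\sum_{j=0}^d\nF{B_j}^2\Bigr)\sos K\Bigl(\frac1m+\gamma m\Bigr)\nF\Delta^2 .
\]
Here $K$ is independent of $m$ and $\gamma$. Take $m=\lceil20K\rceil$ and then $\gamma\le1/(20Km)$.
\end{proof}

It remains to control the linear term. Write $\Psi'=L^{-\top}\Psi$, so that $\ip\Psi\Delta=\ip{\Psi'}{L\Delta}$. The mode-$j$ fibers of $\Psi'$ through the diagonal are the columns of $L_j^{-\top}\Psi_{(j)}Z_j(U)$. Hence
\begin{equation}\label{eq:par}
\nF{\Pi\Psi'}\le K\rho(\Psi).
\end{equation}

\begin{lemma}\label{lem:linear}
Let $\lambda,\omega>0$ and $\nu(\Psi)+\rho(\Psi)\le\omega$. Then
\[
\ip{\Pi^\perp\Psi'}{L\Delta}\sos K(\omega/\lambda)\nF\Delta^2 .
\]
If $\cT$ is a stationary point of \eqref{prob:orig}, the same bound holds for $\ip{\Pi\Psi'}{L\Delta}$.
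\end{lemma}
\begin{proof}
By \eqref{eq:par}, $\nu(\Pi^\perp\Psi')\le\nu(\Psi')+\nF{\Pi\Psi'}\le K\omega$. For any polynomial vectors $\mathbf z_j$ and any $k$, the definition of $\nu$ then gives
\[
\pm\Bigl\langle\Pi^\perp\Psi',\bigotimes_j\mathbf z_j\Bigr\rangle\sos K\omega\Bigl(\|\mathbf z_k\|^2+\prod_{j\ne k}\|\mathbf z_j\|^2\Bigr).
\]
Let $g_q=\ip{\Pi^\perp\Psi'}{\cY_q}$. We obtain $\pm g_q\sos K\omega$ directly, and $\pm h_qg_q\sos K\omega D_q$ from \eqref{eq:expand} and \eqref{eq:f}. By \eqref{eq:II},
\[
g_q=(2-h_q)h_qg_q+(1-h_q)^2g_q\sos K\omega D_q .
\]
Now $\ip{\Pi^\perp\Psi'}{L\Delta}=\sum_qa_qg_q$ and $0\sos a_q\sos a_q^2/\lambda$, so the first claim follows from \eqref{eq:I}.

Suppose that $\cT$ is stationary. Put $\Sigma=\diag(\bs)$ and $G_j=\Psi_{(j)}Z_j(U)$. Stationarity in $\bs$ says that $U_j^\top G_j$ has zero diagonal. Stationarity in $U_j$ then gives $G_j=0$ for $j\le d-t$. For $j>d-t$ it gives $G_j\Sigma=U_j\Lambda_j$, with $\Lambda_j$ symmetric and of zero diagonal.

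Fix $j>d-t$, so that $L_j$ is orthogonal and $X_j^\top X_j=I$. The matrix $C=\Sigma^{-1}\Lambda_j\Sigma^{-1}$ is symmetric, has zero diagonal, and satisfies $\|C\|\le\nF{G_j}/\lambda\le\omega/\lambda$. Let $B$ and $E$ be the $n_j\times R$ matrices formed by the mode-$j$ fibers of $L\cX$ and $L\Delta$ through the diagonal. Then $B=\binom\Sigma0+E$. The contribution of mode $j$ to $\ip{\Pi\Psi'}{L\Delta}$ is
\[
\Bigl\langle\binom{\Sigma C}0,E\Bigr\rangle=\tfrac12\ip C{B^\top B}-\tfrac12\ip C{E^\top E}.
\]
The last term is $\sos\|C\|\nF E^2\sos K(\omega/\lambda)\nF\Delta^2$. For the first, put $\mathcal Z_q=\bigotimes_{l\ne j}\mathbf x_{l,q}$. Orthonormality of $X_j$ and the rank-1 exchange identity give
\begin{align*}
\ip C{B^\top B}&=\sum_qa_q^2\sum_{r\ne s}C_{rs}\,\mathcal Z_q(r,\dots,r)\,\mathcal Z_q(s,\dots,s)\\
&=\sum_qa_q^2\sum_{r\ne s}C_{rs}\,\mathcal Z_q(s,r,\dots,r)\,\mathcal Z_q(r,s,\dots,s)\ \sos\ \frac\omega\lambda\sum_qa_q^2D_q .
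\end{align*}
The last step uses $d-1\ge2$ and $\|\mathbf x_{j,q}\|=1$. Apply \eqref{eq:I} and sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:growth}]
Let $\cW^*=w(\cA-\cT)$. By (C3), the tensor $\Xi=\frac25(1-\cW)+\frac35(1-\cW^*)$ is thin. Apply Lemma \ref{lem:id} to every entry, drop its last term, and use Proposition \ref{prop:flat}:
\[
\tfrac12\nF\Delta^2-2\ip\Psi\Delta\sos\nF\Delta^2-5\ip\Xi{\Delta^2}-2\ip\Psi\Delta\sos\delta^2\sum_\ii\bigl(1-\cW_\ii/\cW_\ii^*\bigr).
\]
On the other hand, $-\log u\ge1-u$ gives
\[
\widetilde\Phi(\pE)-\Phi_\delta(\cA-\cT)\ge\frac{\delta^2}2\sum_\ii\bigl(1-\pE\cW_\ii/\cW^*_\ii\bigr).
\]
This proves \eqref{eq:growth}. An optimal $\pE$ has $\widetilde\Phi(\pE)\le\Phi_\delta(\cA-\cT)$, so $\nF{\pE\Delta}^2\le\pE\nF\Delta^2\le4\ip\Psi{\pE\Delta}$. The error bound follows.

For part 2, Lemma \ref{lem:linear} with $\omega=\lambda/K_0$ gives $\ip\Psi\Delta\sos\frac18\nF\Delta^2$ when $K_0$ is large. With \eqref{eq:growth} this is the stated inequality. It shows that evaluation at $\cT$ is optimal, and that every optimal $\pE$ has $\pE\nF\Delta^2=0$. This includes the evaluation at any minimizer of \eqref{prob:con}.
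\end{proof}

\subsection{Proof of Theorem \ref{th:exact}}
We first show that the side constraints are inactive near a point with slack.

\begin{lemma}\label{lem:ball}
There is $\theta_0=\theta_0(d,\kappa)>0$ with the following property. Let $\lambda>0$, let $\cT$ have slack, and let $\cX=\cp{\mathbf a}{V_j}$ be any point of \eqref{prob:orig} with
\[
\nF{\cX-\cT}\le\min\bigl\{\theta_0\lambda,\ \tfrac12\delta\sqrt{\varepsilon N_{\min}}\bigr\}.
\]
Then $\nF{V_j-U_j}\le K\nF{\cX-\cT}/\lambda$ for all $j$, up to a common permutation and the signs of the columns. Once the signs are chosen so that $\mathbf a\ge0$, the point $\cX$ is feasible.
\end{lemma}
\begin{proof}
Use the coordinates above and put $\theta=\nF\Delta/\lambda$. Fix $j$. The first $R$ rows of $(L\cT)_{(j)}$ have singular values at least $2\lambda$, so those of $(L\cX)_{(j)}$ have rank $R$. The top $R\times R$ block of $X_j$ is therefore invertible. Choose unit vectors $\mathbf w_q$, supported on the first $R$ coordinates, with $\ip{\mathbf w_q}{\mathbf x_{j,q'}}=0$ for $q'\ne q$. Let $W=[\mathbf w_1,\dots,\mathbf w_R]$. Contracting mode $j$ with $\mathbf w_q$ gives
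\begin{equation}\label{eq:contract}
a_q\ip{\mathbf w_q}{\mathbf x_{j,q}}\bigotimes_{l\ne j}\mathbf x_{l,q}=\sum_r\sigma_r\mathbf w_q(r)\mathbf e_r^{\otimes(d-1)}+\mathcal E_q ,
\end{equation}
where $\eta_q=\nF{\mathcal E_q}/\lambda$ satisfies $\eta_q\le K\theta$ and $\sum_q\eta_q^2\le K\theta^2\|W\|^2$.

The left side of \eqref{eq:contract} has rank one. By the Eckart--Young theorem applied to an unfolding, some $r=r_j(q)$ satisfies $\sum_{s\ne r}\sigma_s^2\mathbf w_q(s)^2\le\lambda^2\eta_q^2$. So $\mathbf w_q$ is within $\eta_q$ of $\pm\mathbf e_r$, and \eqref{eq:contract} shows that $\mathbf v_{l,q}$ is within $K\eta_q$ of $\pm\mathbf u_{l,r}$ for every $l\ne j$.

Two choices of $j$ can be compared in a third mode, so $r_j(q)=r(q)$ does not depend on $j$. Hence both $\mathbf w_q$ and $\mathbf x_{j,q}$ are within $K\theta$ of $\pm\mathbf e_{r(q)}$. The relations $\ip{\mathbf w_q}{\mathbf x_{j,q'}}=0$ then force $q\mapsto r(q)$ to be a permutation. Thus $\|W\|\le1+K\theta\|W\|$, which gives $\|W\|\le2$ and $\sum_q\eta_q^2\le K\theta^2$. This proves the bound on the factors.

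Taking norms in \eqref{eq:contract} gives $|a_q|\ge(1-K\theta)\sigma_{r(q)}\ge\lambda$. The rest of (C1) and (C2) follows from the slack when $\theta_0$ is small, since spreadness is unaffected by permutations and signs. Finally, the norm of $\sqrt{1-w(\cA-\cX)}$ on a mode-$j$ slice is at most $\frac12\sqrt{\varepsilon N_j}+\nF\Delta/\delta\le\sqrt{\varepsilon N_j}$, which is (C3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
Write $\nu=\nu(\Psi)$ and $\rho=\rho(\Psi)$. The feasible set is compact by \eqref{eq:bounded}, so \eqref{prob:con} has a minimizer $\cX^*=\cp{\mathbf a}{V_j}$. Evaluate \eqref{eq:growth} and the first part of Lemma \ref{lem:linear} at $\cX^*$. With \eqref{eq:par}, we get for $\Delta=\cX^*-\cT$ that
\[
\tfrac14\nF\Delta^2\le\ip\Psi\Delta\le K\rho\nF\Delta+(K/K_1)\nF\Delta^2 .
\]
For large $K_1$ this gives $\nF\Delta\le K\rho$. By \eqref{eq:hyp}, $\cX^*$ lies in the interior of the ball of Lemma \ref{lem:ball}. It is therefore a local minimizer of \eqref{prob:orig}, and so a stationary point.

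Its score $\Psi^*$ satisfies $\nF{\Psi^*-\Psi}\le K\rho$ by \eqref{eq:elem}, whence $\nu(\Psi^*)\le\nu+K\rho$. Align the columns as in Lemma \ref{lem:ball}. Replacing one factor at a time gives
\[
\nF{\Psi_{(j)}(Z_j(V)-Z_j(U))}\le\nu\sum_l\nF{V_l-U_l}\le K\nu\rho/\lambda\le K\rho .
\]
So $\rho(\Psi^*)$, computed with the factors $V_j$, is at most $K\rho$. For large $K_1$, part 2 of Theorem \ref{th:growth} applies to $\cX^*$.
\end{proof}

\section{Random Factors and Heavy-Tailed Noise}\label{sec:random}
Let $n_1=\dots=n_d=n$, $\cT=\cp\bs{U_j}$ and $\cA=\cT+\cN$. The factors are independent. The last $t$ are uniform on the Stiefel manifold, and the others have independent uniform unit columns. We assume $R\le n$ if $t=d$, and $R\le n/2$ otherwise. The entries of $\cN$ are independent of each other and of the factors, and satisfy
\begin{equation}\label{eq:noise}
\E\bigl[1-w(\cN_\ii)\bigr]\le c,\qquad |\E\phi_\delta'(\cN_\ii)|\le\delta\sqrt{n/N},\qquad \mathbb P\bigl(|\cN_\ii|>\delta N^{10}\bigr)\le N^{-2}.
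\end{equation}
For Cauchy noise of scale $s$ the first expectation is $s/(s+\delta)$, and \eqref{eq:noise} holds if $s\le c\delta$. Gaussian noise is covered likewise. One may also mix in a constant proportion of outliers bounded by $\delta N^{10}$, if they are symmetric or exceed $\delta\sqrt N$ in size.

\begin{theorem}[Global minimization]\label{th:random}
There are constants $c,C,\mu>0$, depending only on $d$, with the following property. Let $\kappa=200$, assume \eqref{eq:noise}, and let
\[
\tfrac12\min_r\sigma_r\ge\lambda\ge C\delta\bigl(n^{d/4}+\sqrt{nR}\bigr)\log n .
\]
Then, with probability at least $1-C/n$,
\begin{enumerate}
\item the relaxation \eqref{prob:relax} is exact, and $\nF{\widehat\cX-\cT}^2\le C\delta^2nR$;
\item if $R\le cn/\log^2n$, then $\widehat\cX$ is the unique global minimizer of the original model \eqref{prob:orig}.
\end{enumerate}
\end{theorem}

By scaling we take $\delta=1$ and write $\phi,\Phi$. We may assume that $n$ is large. ``With high probability'' means with probability $1-O(1/n)$. We use standard concentration inequalities and singular value bounds from \cite{Ver}.

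\begin{lemma}\label{lem:haar}
With high probability $\frac1{100}I\preceq U_j^\top U_j\preceq100I$, and $Z_j(U)$ is $\mu$-spread for all $j$, where $\mu$ depends only on $d$.
\end{lemma}
\begin{proof}
Obtain $U_l$ from a standard Gaussian matrix $G_l\in\mathbb R^{n\times R}$, by taking its polar factor or by normalizing its columns. In the second case, with high probability all singular values of $G_l$, and hence all its column norms, lie in $[0.19\sqrt n,1.81\sqrt n]$. This gives the first claim.

A uniform unit vector has $\E\|\mathbf u\|_4\le(3/n)^{1/4}$. By concentration on the sphere, $\|\mathbf u\|_4\le3n^{-1/4}$ except with probability $e^{-\Omega(\sqrt n)}$. This gives the first condition of spreadness.

For the second, let $R\ge2$, put $k=d-1$, and number the modes other than $j$ by $1,\dots,k$. Let $M(U)$ have the columns $\bigotimes_{l\le k}(\mathbf u_{l,r}\circledast\mathbf u_{l,s})$ for $r\ne s$. We must show that $\|M(U)\|\le Kn^{-k/2}$.

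\emph{Reduction to Gaussian factors.} We claim that $\E[\mathbf g_r\circledast\mathbf g_s\mid U]=\beta\,\mathbf u_r\circledast\mathbf u_s$ in each mode, with $\beta\ge n/3$. In the polar case $G=US$, where $S=(G^\top G)^{1/2}$ is independent of $U$ and its law is invariant under orthogonal conjugation. Conjugating by sign matrices gives the identity with $\beta=\E S_{11}S_{22}+\E S_{12}^2$. A rotation by $\pi/4$ gives $\E S_{11}^2=\E S_{11}S_{22}+2\E S_{12}^2$. With H\"older's inequality,
\[
R^2\beta\ge\E(\tr S)^2\ge\frac{(\E\tr S^2)^3}{\E\tr S^4}=\frac{(nR)^2}{n+R+1}\ge\frac{R^2n}3 .
\]
For normalized columns, $\beta=(\E\|\mathbf g\|)^2\ge n/3$ by the same use of H\"older's inequality. Put $p=\lceil\sqrt n\rceil$, and let $\|\cdot\|_{L^{2p}}$ denote the $L^{2p}$ norm of the spectral norm. Jensen's inequality gives $\|M(U)\|_{L^{2p}}\le(3/n)^k\|M(G)\|_{L^{2p}}$.

\emph{Decoupling.} Let $G'_l$ be independent copies, and let $M'$ have the columns $\bigotimes_l(\mathbf g_{l,r}\circledast\mathbf g'_{l,s})$ for all $r,s$. For a subset $J$, the columns of $M(G)$ with $r\in J$ and $s\notin J$ have the same joint law as those of $M'$. Averaging over a uniformly random $J$ gives $\|M(G)\|_{L^{2p}}\le4\|M'\|_{L^{2p}}$.

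\emph{Moments.} Each term of $\tr(M'M'^\top)^p$ is a product of $2p$ entries. Let $\alpha$ pair the positions that share a row index, and let $\zeta$ pair those that share a column index. By Wick's formula, with one pairing for each of the $2k$ Gaussian matrices,
\[
\E\tr(M'M'^\top)^p=\sum_{\pi_l,\pi_l'}R^{\#(\zeta\vee\pi_1\vee\dots\vee\pi_k)+\#(\zeta\vee\pi'_1\vee\dots\vee\pi'_k)}\prod_ln^{\#(\alpha\vee\pi_l\vee\pi_l')},
\]
where $\#$ counts the blocks of a join of partitions. Joining cannot increase the number of blocks. So $\#(\alpha\vee\pi_l\vee\pi_l')$ is at most the average of $\#(\alpha\vee\pi_l)$ and $\#(\alpha\vee\pi'_l)$, and similarly for $\zeta$. Since $n^{1/2}\le p$ and $R^{1/k}\le p$, the sum is at most
\[
\Bigl(\sum_\pi p^{\#(\alpha\vee\pi)+\#(\zeta\vee\pi)}\Bigr)^{2k}=\bigl(\E\tr(\Gamma\Gamma^\top)^p\bigr)^{2k}\le(Kp)^{2kp},
\]
where $\Gamma$ is a $p\times p$ standard Gaussian matrix. Thus $\|M'\|_{L^{2p}}\le Kn^{k/2}$, and Markov's inequality completes the proof.
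\end{proof}

\begin{lemma}\label{lem:noise}
With high probability, $\Psi=\phi'(\cN)$ satisfies
\[
\rho(\Psi)\le\sqrt{dcnR}+K\sqrt n,\qquad\nu(\Psi)\le Kn^{d/4}(\log n)^{1/4}.
\]
\end{lemma}
\begin{proof}
Condition on factors as in Lemma \ref{lem:haar}. Since $\nF{\E\Psi}\le\sqrt n$, we may center $\Psi$. Its entries are then independent, bounded by $1$, and of variance at most $c$ by \eqref{eq:elem}. So $\E\rho(\Psi)^2\le dcnR$. The function $\rho$ is convex and $\sqrt{d\kappa}$-Lipschitz, and Talagrand's inequality gives the first bound.

For the second we follow \cite{HSS}. If $d$ is even, $\nu(\Psi)$ is at most the norm of a square unfolding, which is $O(n^{d/4})$. If $d$ is odd, view the mode-$k$ slices as $m\times m$ matrices $P_1,\dots,P_n$, with $m=n^{(d-1)/2}$. The identity
\[
\sum_i(\mathbf x^\top P_i\mathbf y)^2=(\mathbf x\otimes\mathbf y)^\top\Bigl(\sum_iP_i\otimes P_i^\top\Bigr)(\mathbf y\otimes\mathbf x)
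\]
shows that $\nu(\Psi)^2\le\max_k\|\sum_iP_i\otimes P_i^\top\|$. Each $\E P_i\otimes P_i^\top$ has at most one nonzero entry in each row and column, and so has norm at most $1$. Also $\|P_i\|^2\le Km$ except with probability $e^{-m}$, and $\|P_i\|^2\le m^2$ always. After truncating at $Km$, the matrix Bernstein inequality bounds the norm of the sum by $K(n+m\sqrt{n\log n})$.
\end{proof}

The last lemma applies to all points of \eqref{prob:orig}, however concentrated or ill-conditioned their factors are.

\begin{lemma}\label{lem:global}
Under the hypotheses of part 2 of Theorem \ref{th:random}, with high probability every $\cX$ of rank at most $R$ with $\Phi(\cA-\cX)\le\Phi(\cA-\cT)$ satisfies $\nF{\cX-\cT}\le K\sqrt{nR}\log n$.
\end{lemma}
\begin{proof}
Let $\Delta=\cX-\cT$ and $g_\ii(x)=\phi(\cN_\ii-x)-\phi(\cN_\ii)$, so that $\sum_\ii g_\ii(\Delta_\ii)\le0$.

\emph{Step 1: one entry.} By \eqref{eq:elem} and $1+(y-x)^2\le2(1+y^2)(1+x^2)$,
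\begin{equation}\label{eq:g}
|g_\ii(x)|\le\min\bigl\{|x|/2,\ \phi(x)+\tfrac12\log2\bigr\}.
\end{equation}
We claim that $\E g_\ii(x)\ge\phi(x)/8-4n/N$ when $c$ is small. The event $|\cN_\ii|\le\frac1{16}$ has probability at least $1-257c$. For $|x|\le\frac14$, use Taylor's formula, with $\phi''\ge\frac13$ on $[-\frac12,\frac12]$ and $\phi''\ge-\frac18$ elsewhere. It gives $\E g_\ii(x)\ge x^2/8-|x|\sqrt{n/N}\ge x^2/16-4n/N$. For $|x|>\frac14$, we have $g_\ii(x)\ge\phi(3x/4)-\phi(1/16)\ge\phi(x)/3$ on that event, and $g_\ii(x)\ge-13\phi(x)$ always. The claim follows.

\emph{Step 2: few entries of $\Delta$ are large.} Condition on $\cT$. With high probability all $|\cN_\ii|\le N^{10}$. Clip $\Delta$ to $[-N^{10},N^{10}]$ and round down to multiples of $1/N$, obtaining $\Delta'$. Clipping does not increase any $g_\ii$, so $\sum_\ii g_\ii(\Delta'_\ii)\le1$. The tensor $\Delta'$ is determined by the signs of $N^{O(1)}$ polynomials of degree $d+1$ in $(dn+1)R$ variables. By Warren's theorem \cite{War}, $M$ polynomials of degree $D$ in $k\le M$ variables have $(O(DM/k))^k$ sign patterns. So there are at most $e^{KnR\log n}$ possible $\Delta'$.

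For a fixed $\Delta'$, the sum $\sum_\ii g_\ii(\Delta'_\ii)$ has mean at least $\Phi(\Delta')/8-4n$. By \eqref{eq:g}, its terms are bounded by $K\log n$ and its variance by $K\Phi(\Delta')\log n$. If $\Phi(\Delta')\ge100n$, Bernstein's inequality shows that the sum is at most $1$ with probability at most $\exp(-\Phi(\Delta')/(K\log n))$. A union bound gives, with high probability and for all $\cX$ under consideration,
\[
\sum_\ii\min\{\Delta_\ii^2,1\}\le\tau^2:=KnR\log^2n .
\]
Thus $S=\{\ii:|\Delta_\ii|>1\}$ has at most $\tau^2\le Kcn^2$ elements, and $\nF{\Delta|_{S^c}}\le\tau$.

\emph{Step 3: the column spaces are close.} Fix $j\in\{1,2\}$. Let $P$ be an orthogonal projector of rank $R$ whose range contains the columns of $\cX_{(j)}$, and let $P_U$ project onto the range of $U_j$. For small $c$, at most $\varepsilon N_j$ mode-$j$ fibers meet $S$. Delete the corresponding rows of $Z_j(U)$. By Lemma \ref{lem:slice}, the Gram matrix of the remaining matrix is $\succeq(2/\kappa-6\gamma)I\succeq I/\kappa$. Considering only the remaining fibers, we get $\nF{(I-P)U_j\diag(\bs)}\le K\tau$. Hence
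\[
\nF{(I-P)\Delta_{(j)}}\le K\tau,\qquad\|P-P_U\|=\|(I-P)P_U\|\le K\tau/\lambda\le\tfrac1{20},
\]
where the last inequality holds for large $C$.

\emph{Step 4: the large entries carry little mass.} The range of $U_j$ is that of the Gaussian matrix $G_j$. There is an absolute constant $\beta>0$ such that, for $R\le\beta n$ and with high probability, every unit vector in this range has norm at most $\frac15$ on every set of at most $\beta n$ coordinates. This follows from the Gaussian singular value bounds and a union bound over the sets. By Step 3, the same holds for the range of $P$ with $\frac14$ in place of $\frac15$.

For small $c$ we have $|S|\le\beta^2n^2$. Let $S_1$ consist of the points of $S$ whose mode-1 fiber contains at most $\beta n$ points of $S$, and let $S_2=S\setminus S_1$. Then $S_2$ lies in at most $\beta n$ mode-1 fibers, so it meets every mode-2 fiber in at most $\beta n$ points. Therefore $\nF{\Delta|_{S_j}}\le\frac14\nF\Delta+K\tau$ for $j=1,2$. It follows that $\nF\Delta\le\frac12\nF\Delta+K\tau$.
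\end{proof}

\begin{proof}[Proof of Theorem \ref{th:random}]
Take $\mu$ from Lemma \ref{lem:haar}; this fixes $\varepsilon$. If $c\le\varepsilon/8$, that lemma and Hoeffding's inequality show that $\cT$ has slack with high probability. Since $nR\le n^{d-1}=N_{\min}$, Lemma \ref{lem:noise} gives \eqref{eq:hyp} when $c$ is small and $C$ is large. Part 1 now follows from Theorem \ref{th:exact}.

For part 2, the radius $K\sqrt{nR}\log n$ in Lemma \ref{lem:global} is at most $\theta_0\lambda$ for large $C$, and at most $\frac12\sqrt{\varepsilon N_{\min}}$ for small $c$. By Lemma \ref{lem:ball}, every point of \eqref{prob:orig} whose objective does not exceed that of $\cT$ is feasible. So \eqref{prob:orig} and \eqref{prob:con} have the same minimizers.
\end{proof}

\section{Conclusions}\label{sec:concl}
Written in its half-quadratic weights, Cauchy-loss orthogonal tensor approximation has a convex relaxation of polynomial size. We proved that the relaxation is exact under deterministic conditions. For random factors and heavy-tailed noise, it returns the global minimizer of the original model at nearly linear rank. For $d\ge4$ or $R\le\sqrt n$, it does so within a logarithm of the conjectured computational threshold.

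The results have two limitations. The degree of the relaxation is a large constant and the tolerated fraction of outliers is a small one, so Algorithm \ref{alg} is not a practical substitute for HQ-ADMM. Also, $\delta$ must exceed the noise scale by a constant factor, which leaves out the choice of $\delta$ equal to that scale. It remains open whether a relaxation of low degree is already exact, and whether HQ-ADMM from a random start reaches the minimizer identified here.

\end{document}
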